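# PRINCIPAL-PART DECOMPOSITION OF DIRICHLET-TO-NEUMANN MAPS FROM GREEN'S FORMULA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dirichlet-to-Neumann (DtN) maps turn the boundary values of a harmonic function into its boundary flux. On a smooth planar curve, the parameterized DtN map is the Fourier multiplier $|k|$ plus a smoothing remainder. Existing proofs rest on layer potentials, pseudodifferential calculus, or the boundary regularity of the Riemann map. We give a short proof from the weak definition of the DtN map. Green's formula expresses the remainder through the $\bar\partial$-derivative of a test function, and a Taylor polynomial of the curve supplies a test function for which this derivative is small. For $C^n$ curves with $n\ge4$, the same estimate gives a remainder kernel of class $C^{n-4,\alpha}$ for every $\alpha<1$. An example shows that $C^{n-3}$ regularity can fail.

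## 1 INTRODUCTION

Dirichlet-to-Neumann (DtN) maps describe an elliptic equation entirely through boundary data, and they appear in inverse problems, spectral geometry, and operator learning. For the Laplace equation inside a smooth planar curve $X$, the parameterized map has the form

$$\breve\Lambda_X=2\mathcal W_0+\mathcal R_X, \tag{1}$$

where $2\mathcal W_0$ is the Fourier multiplier $|k|$. The main theorem of Anonymous (2027, Theorem 5.1), which underlies their neural operator architecture, states that $\mathcal R_X$ is smoothing. In spectral geometry, this result goes back to Rozenblum (1986) and to Guillemin and Melrose (see Edward, 1993). In this paper, we give it an elementary proof.

The known proofs first obtain a precise description of the harmonic extension near the boundary. They do so by inverting a boundary integral equation, computing a full symbol, or invoking the smoothness of a conformal map up to the boundary. Each of these steps depends on a substantial theory.

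Our starting point is that an energy bound for the harmonic extension is enough. Let $u$ be the harmonic extension of $f$, and let $g$ contain only positive frequencies. Green's formula gives

$$\int_{\mathbb T}(\mathcal R_Xf)\,g\,dt=4\int_\Omega\partial u\;\bar\partial v\,dx \tag{2}$$

for **every** $H^1$ extension $v$ of $g$. It therefore suffices to write down one extension of $g$ that is nearly holomorphic, and this requires solving no equation.

The paper makes three contributions. First, we prove the smoothing theorem by inserting an explicit test function into equation 2. Second, we deduce from the same estimate a quantitative version of the theorem's assertion about $C^n$ curves. Third, we show that the resulting kernel regularity is optimal on the Hölder scale.

## 2 RELATED WORK

**Boundary Integral and Symbolic Methods.** Anonymous (2027) derives equation 1 from a double-layer representation, using the Fredholm theory of boundary integral equations (McLean, 2000). Rozenblum (1986) computes the full symbol of the DtN map, and Lee & Uhlmann (1989) give a general symbol recursion. Causley (2022) uses nonsmooth symbols to study eigenvalues for finitely smooth boundaries. Our argument involves neither a boundary equation nor a symbol expansion.

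**Conformal Mapping.** Edward (1993) transfers the problem to a model domain by a conformal map; see Girouard et al. (2014, Remark 2.4). Gohri & Sharafutdinov (2026) give an explicit kernel for the Hilbert transform of a curve in this way. This is the shortest earlier route we know, provided that the Riemann map is already known to be a smooth diffeomorphism up to the boundary (Pommerenke, 1992, Chapter 3). Our proof uses neither the existence nor the regularity of that map.

**Energy Identities and Almost Holomorphic Extensions.** The ingredients below are classical. Equation 2 is a polarized form of the splitting of Dirichlet energy into signed area and $\bar\partial$-energy. It is closely related to the description of holomorphic traces by the DtN map (Belishev, 2003; Speciel, 2026, Lemma 3.2). Our Taylor extension is the standard almost analytic extension, usually attributed to Hörmander. Dyn'kin (1972; 1993) developed the relation between $\bar\partial$-decay, Fourier decay, and smoothness.

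The closest construction is that of Polterovich et al. (2019), who continue boundary exponentials holomorphically to approximate Steklov eigenfunctions on real-analytic surfaces. Testing the weak DtN map on oscillatory data is also standard in boundary determination (Kohn & Vogelius, 1984; Brown, 2001). A different elementary identity, due to Hörmander, compares the eigenvalues of the DtN map with those of its principal part up to a bounded error (Girouard et al., 2022). What we add is the direct derivation of the full smoothing theorem from equation 2, which to our knowledge has not appeared before.

## 3 BACKGROUND

We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. On $\mathbb T=\mathbb R/(2\pi\mathbb Z)$, set $e_k(t)=e^{ikt}$ and $\langle k\rangle=1+|k|$. For $f=\sum_k\hat f_ke_k$, we use the Sobolev norms and the *bilinear* pairing

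$$\|f\|_\sigma^2=\sum_k\langle k\rangle^{2\sigma}|\hat f_k|^2,\qquad (f,g)=\int_{\mathbb T}fg\,dt .$$

### 3.1 Dirichlet-to-Neumann Maps

A $C^n$ curve, $n\ge2$, is an injective map $X\in C^n(\mathbb T;\mathbb C)$ whose derivative never vanishes. Let $\Gamma$ be its image and $\Omega$ the enclosed domain. Since the reflection $t\mapsto-t$ commutes with $\mathcal W_0$, we may assume that $X$ runs counterclockwise. With the convention of Anonymous (2027),

$$\breve\Lambda_Xf=|X'|\,(\partial_{\boldsymbol n}u)\circ X,\qquad\text{where }\Delta u=0\text{ in }\Omega\text{ and }u\circ X=f .$$

Here $\boldsymbol n$ is the outward unit normal. Constants $C$ may depend on $X$ and on the regularity indices, but not on boundary data or frequencies.

### 3.2 Weak Formulation

We use only the standard facts that give this definition a meaning, all valid on bounded Lipschitz domains (McLean, 2000, Chapters 3–4). Functions smooth on $\overline\Omega$ are dense in $H^1(\Omega)$, and the trace $H^1(\Omega)\to H^{1/2}(\Gamma)$ is bounded with a bounded right inverse. By Dirichlet's principle, each $f\in H^{1/2}(\mathbb T)$ then has a unique harmonic extension $u\in H^1(\Omega)$, and

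$$\|\nabla u\|_{L^2(\Omega)}\le C\|f\|_{1/2}. \tag{3}$$

Its Neumann trace $\breve\Lambda_Xf\in H^{-1/2}(\mathbb T)$ is defined by

$$(\breve\Lambda_Xf,\,v\circ X)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad v\in H^1(\Omega). \tag{4}$$

Taking $v$ harmonic shows that $\breve\Lambda_X$ is symmetric. It also commutes with complex conjugation and annihilates constants. The multiplier $|k|$ has the same three properties, so $\mathcal R_X:=\breve\Lambda_X-2\mathcal W_0$ satisfies

$$(\mathcal R_Xf,g)=(\mathcal R_Xg,f),\qquad \mathcal R_X\bar f=\overline{\mathcal R_Xf},\qquad \mathcal R_X1=0. \tag{5}$$

## 4 PROPOSED METHOD

We first derive equation 2 and then construct the test function to insert into it. Throughout this section, $X$ is a $C^n$ curve with $2\le n<\infty$, and $g=\sum_{k\ge1}\hat g_ke_k$ is a trigonometric polynomial with positive frequencies.

### 4.1 Area Representation of the Remainder

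Let $u$ be the harmonic extension of $f\in H^{1/2}(\mathbb T)$, and let $v\in H^1(\Omega)$ satisfy $v\circ X=g$. Pointwise,

$$4\,\partial u\,\bar\partial v=\nabla u\cdot\nabla v+i\,(\partial_1u\,\partial_2v-\partial_2u\,\partial_1v).$$

The first term integrates to $(\breve\Lambda_Xf,g)$ by equation 4. The second integrates to $i(f,g')$ by Green's formula $\int_\Omega du\wedge dv=\int_\Gamma u\,dv$, which extends to $H^1$ functions by density. Since $g$ has positive frequencies, $ig'=-2\mathcal W_0g$. Hence

$$4\int_\Omega\partial u\,\bar\partial v\,dx=(\breve\Lambda_Xf,g)-(f,2\mathcal W_0g)=(\mathcal R_Xf,g),$$

which is equation 2.

### 4.2 Almost Holomorphic Test Functions

For a real-analytic curve, $X(t+iy)$ would give holomorphic coordinates near $\Gamma$. We use its Taylor polynomial instead:

$$\Phi(t,y)=\sum_{j=0}^{n-1}X^{(j)}(t)\,\frac{(iy)^j}{j!}.$$

This map is $C^1$. With complex derivatives taken in the variable $t+iy$, the sum for $\bar\partial\Phi$ telescopes:

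$$2\,\bar\partial\Phi=\partial_t\Phi+i\,\partial_y\Phi=X^{(n)}(t)\,\frac{(iy)^{n-1}}{(n-1)!}. \tag{6}$$

For small $\delta>0$, the map $\Phi$ is a $C^1$ diffeomorphism from $\mathbb T\times(-2\delta,2\delta)$ onto a neighborhood of $\Gamma$. Indeed, at $y=0$ we have $\partial_t\Phi=X'$ and $\partial_y\Phi=iX'$, so the Jacobian $J$ equals $|X'|^2>0$ there. If $\Phi$ were injective on no strip, there would be pairs of distinct points with equal images and heights tending to zero. By compactness and the injectivity of $X$, a subsequence of these pairs would converge to a single point, contradicting the inverse function theorem. Since $iX'$ points inward, the half $y>0$ is mapped into $\Omega$ and the half $y<0$ into its exterior.

Fix a smooth function $\chi$ on $[0,\delta]$ that equals $1$ near $0$ and vanishes near $\delta$. On $\Phi(\mathbb T\times[0,\delta])$, define

$$v\big(\Phi(t,y)\big)=\chi(y)\,G(t,y),\qquad G(t,y)=\sum_{k\ge1}\hat g_k\,e^{ik(t+iy)}, \tag{7}$$

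and set $v=0$ on the rest of $\Omega$. Then $v\in C^1(\overline\Omega)$ and $v\circ X=g$.

The $k$th term of $G$ is concentrated at depths of order $1/k$, where $\bar\partial\Phi$ is of order $k^{1-n}$. This is the source of the smoothing.

## 5 THEORETICAL ANALYSIS

We now state the results for smooth and finitely smooth curves. Appendix A estimates the test function in equation 7 and completes the proofs.

**Theorem 5.1** (Smoothing property of the remainder)**.** *Let $X$ be a $C^\infty$ curve. For every $\sigma\in\mathbb R$ and every integer $N\ge0$, the remainder defines a bounded operator*

$$\mathcal R_X:H^\sigma(\mathbb T)\to H^{\sigma+N}(\mathbb T).$$

For $\sigma<1/2$, the operator is understood as the unique continuous extension. This is the smooth case of Anonymous (2027, Theorem 5.1), whose solvability hypothesis holds automatically by Section 3.2. That theorem also asserts that $C^n$ curves have a remainder kernel of finite smoothness, without specifying the order. The next result proves this assertion with an explicit order.

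**Theorem 5.2** (Remainder kernel for finitely smooth curves)**.** *Let $X$ be a $C^n$ curve with $n\ge3$. There is a kernel $R\in L^2(\mathbb T^2)$ such that*

$$\mathcal R_Xf(s)=\int_{\mathbb T}R(s,t)f(t)\,dt .$$

*If $n\ge4$, then $R\in C^{n-4,\alpha}(\mathbb T^2)$ for every $\alpha\in(0,1)$.*

In the layer-potential decomposition, one summand of the remainder has a $C^{n-3}$ kernel (Anonymous, 2027, Lemma C.1). The full remainder need not be this regular, so Theorem 5.2 cannot be improved on the Hölder scale.

**Theorem 5.3** (Optimality of the kernel regularity)**.** *For every $n\ge3$, there is a $C^n$ curve for which $\mathcal R_X$ has no kernel in $C^{n-3}(\mathbb T^2)$.*

This example plays no role in the proofs of Theorems 5.1 and 5.2.

## 6 COMPARISON WITH EXISTING PROOFS

Table 1 lists what each proof of Theorem 5.1 requires beyond the definition of the DtN map.

Table 1: Ingredients of the proofs of the smoothing theorem.

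| Approach | Imported results | Remaining work |
|---|---|---|
| Layer potentials | Jump relations; regularization of the hypersingular operator; invertibility of the boundary equation on every $H^\sigma$ | Cancel two diagonal singularities and compose the mapping bounds |
| Symbol calculus | Pseudodifferential calculus; regularity theory for elliptic boundary problems | Show that every lower-order symbol vanishes |
| Conformal mapping | Riemann mapping theorem; Kellogg–Warschawski boundary regularity | Transform the disk kernel and cancel its diagonal singularity |
| **This paper** | Green's formula; inverse function theorem; Parseval's identity | Estimate one explicit test function |

Each of the first three approaches imports a result that already yields smooth Neumann data from smooth Dirichlet data. In our proof this regularity is a conclusion. The only estimate used for a harmonic function is equation 3, and no singular integral occurs.

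## 7 CONCLUSION

The smoothing property of the planar DtN remainder follows from Green's formula and one explicit test function. The same estimate gives the optimal Hölder regularity of the remainder kernel for $C^n$ curves. The argument relies on the complex structure of the planar Laplace equation, and we make no claim about the Helmholtz equation or higher dimensions. The low-rank and training bounds of Anonymous (2027) are proved there under separate hypotheses and are not revisited here.

## AI USE STATEMENT

The proofs and the text of this paper were produced by an AI model. They have not been formally verified.

## A PROOFS FOR THE THEORETICAL ANALYSIS

We prove one estimate, deduce Theorems 5.1 and 5.2 from it, and finish with the example for Theorem 5.3.

### A.1 Smoothing Property of the Remainder

**Lemma A.1** (Test-function estimate)**.** *Let $X$ be a $C^n$ curve with $2\le n<\infty$. For all trigonometric polynomials $f$ and $g$,*

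$$|(\mathcal R_Xf,g)|\le C\,\|f\|_{1/2}\,\|g\|_{3/2-n}. \tag{8}$$

*Proof.* Write $g=\hat g_0+g_1+\overline{g_2}$, where $g_1$ and $g_2$ have positive frequencies. By equation 5,

$$(\mathcal R_Xf,g)=(\mathcal R_Xf,g_1)+\overline{(\mathcal R_X\bar f,g_2)},$$

so we may assume that $g$ has positive frequencies.

Take $v$ from equation 7 and put $V=v\circ\Phi=\chi G$. The chain rule gives

$$J\cdot(\bar\partial v)\circ\Phi=\partial\Phi\,\bar\partial V-\bar\partial\Phi\,\partial V,\qquad J=|\partial\Phi|^2-|\bar\partial\Phi|^2 .$$

Since $G$ is holomorphic, $\bar\partial V=\frac i2\chi'G$ and $\partial V=\chi\,\partial_tG-\frac i2\chi'G$. We have $|\bar\partial\Phi|\le Cy^{n-1}$ by equation 6, and $|\chi'|\le Cy^{n-1}$ because $\chi'$ vanishes near $0$. Moreover, $\partial\Phi$, $J$, and $1/J$ are bounded on $\mathbb T\times[0,\delta]$. Therefore

$$|(\bar\partial v)\circ\Phi|\le C\,y^{n-1}\big(|G|+|\partial_tG|\big).$$

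Changing variables by $\Phi$ and applying Parseval's identity in $t$ yields

$$\|\bar\partial v\|_{L^2(\Omega)}^2\le C\sum_{k\ge1}k^2|\hat g_k|^2\int_0^\infty y^{2n-2}e^{-2ky}\,dy\le C\sum_{k\ge1}k^{3-2n}|\hat g_k|^2\le C\|g\|_{3/2-n}^2 .$$

Now apply Cauchy–Schwarz in equation 2 and use equation 3. □

*Proof of Theorem 5.1.* Set $\rho_{jk}=(\mathcal R_Xe_j,e_k)$, so that for every trigonometric polynomial $f$,

$$\mathcal R_Xf=\frac1{2\pi}\sum_{j,k}\rho_{jk}\,\hat f_j\,e_{-k}. \tag{9}$$

By equation 5, $\rho_{jk}=\rho_{kj}$. Multiplying the bounds that equation 8 gives for these two entries, we obtain, for every $n\ge2$,

$$|\rho_{jk}|^2\le C\,\langle j\rangle^{2-n}\langle k\rangle^{2-n}.$$

Cauchy–Schwarz in equation 9 then gives

$$\|\mathcal R_Xf\|_{\sigma+N}^2\le C\,\|f\|_\sigma^2\,\sum_j\langle j\rangle^{2-n-2\sigma}\sum_k\langle k\rangle^{2-n+2\sigma+2N}.$$

Both sums converge once $n>3+2|\sigma|+2N$. The theorem follows by density. □

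### A.2 Remainder Kernel for Finitely Smooth Curves

*Proof of Theorem 5.2.* Define $\rho_{jk}$ as above. Taking $f=\sum_{|j|\le|k|}\overline{\rho_{jk}}\,e_j$ and $g=e_k$ in equation 8 gives

$$\sum_{|j|\le|k|}|\rho_{jk}|^2\le C\langle k\rangle^{4-2n}.$$

For $n\ge3$ this is summable in $k$, so $(\rho_{jk})$ is square summable by symmetry. By equation 9, $\mathcal R_X$ has the $L^2$ kernel

$$R(s,t)=\frac1{4\pi^2}\sum_{j,k}\rho_{jk}\,e^{-iks}e^{-ijt}.$$

Now let $n\ge4$. For $L\ge1$, let $R_L$ be the partial sum over $|j|,|k|\le L$. Then

$$R_L(s,t)=(\mathcal R_Xd_{L,t},\,d_{L,s}),\qquad d_{L,t}:=\frac1{2\pi}\sum_{|j|\le L}e^{-ijt}e_j ,$$

and symmetry gives

$$(R_{2L}-R_L)(s,t)=(\mathcal R_Xd_{2L,t},\;d_{2L,s}-d_{L,s})+(\mathcal R_Xd_{L,s},\;d_{2L,t}-d_{L,t}).$$

In each term, the function to which $\mathcal R_X$ is applied has $H^{1/2}$ norm at most $CL$. The second argument has bounded coefficients supported in $L<|k|\le2L$, so its $H^{3/2-n}$ norm is at most $CL^{2-n}$. Each derivative in $s$ or $t$ multiplies the coefficients by factors of size at most $2L$. Thus equation 8 gives

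$$\|R_{2L}-R_L\|_{C^m(\mathbb T^2)}\le C\,L^{m+3-n}\qquad\text{for every integer }m\ge0 .$$

The elementary inequality $\|h\|_{C^{m,\alpha}}\le C\|h\|_{C^m}^{1-\alpha}\|h\|_{C^{m+1}}^{\alpha}$, with $m=n-4$, now yields

$$\|R_{2L}-R_L\|_{C^{n-4,\alpha}(\mathbb T^2)}\le C\,L^{\alpha-1}.$$

These bounds are summable over $L=1,2,4,\dots$. Along this sequence, $R_L$ therefore converges in $C^{n-4,\alpha}(\mathbb T^2)$, and its limit is $R$. □

### A.3 Optimality of the Kernel Regularity

The example adapts the classical failure of Kellogg's theorem at integer orders, which comes from a continuous function with an unbounded harmonic conjugate.

*Proof of Theorem 5.3.* On the unit disk, consider

$$\ell(z)=\log\log\frac e{1-z}=\sum_{k\ge1}\ell_kz^k .$$

The inner logarithm has real part at least $1-\log2>0$ and bounded imaginary part. Hence $\ell$ is smooth on the closed disk away from $z=1$, and as $z\to1$ we have $\operatorname{Im}\ell\to0$ and $\operatorname{Re}\ell\to\infty$. Also $\sum_k|\ell_k|^2<\infty$, because $|\ell(z)|\le C(1+|\log(1-z)|)$.

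Set $h(z)=\sum_{k\ge1}(ik)^{1-n}\ell_kz^k$, which is continuous on the closed disk, and write $h(e^{i\theta})=a(\theta)+ib(\theta)$ with $a$ and $b$ real. Then $(a+ib)^{(n-1)}=\ell(e^{i\theta})$. Thus $a\in C^{n-2}$ and $b\in C^{n-1}$, both are smooth for $\theta\ne0$, and $a^{(n-1)}$ is unbounded near $0$.

Let $\psi$ be a primitive of $c\,e^{\varepsilon h}$. Choose $\varepsilon>0$ small enough that $|\varepsilon h|<\pi/2$ on the closed disk, and choose $c>0$ so that $\int_{\mathbb T}c\,e^{\varepsilon a}\,d\theta=2\pi$. Since $\operatorname{Re}\psi'>0$, integration along segments shows that $\psi$ is bi-Lipschitz on the closed disk. Parameterize the boundary of its image by arclength, as $X(t)=\psi(e^{i\theta(t)})$ with $\theta(0)=0$. Then

$$\theta'=c^{-1}e^{-\varepsilon a(\theta)},\qquad X'=i\,e^{i(\theta+\varepsilon b(\theta))}.$$

The first identity shows that $\theta\in C^{n-1}$, that $\theta$ is smooth for $t\ne0$, and that $\theta^{(n)}$ is unbounded near $0$. The second shows that $X\in C^n$.

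Suppose that $\mathcal R_X$ has a kernel $R\in C^{n-3}(\mathbb T^2)$. The DtN map of the unit disk is $2\mathcal W_0$, whose kernel off the diagonal is $-1/\big(4\pi\sin^2\frac{s-t}2\big)$. Conformal invariance of the integral in equation 4 therefore gives, for $s\ne t$,

$$R(s,t)=\frac1{4\pi}\left[\frac1{\sin^2\frac{s-t}2}-\frac{\theta'(s)\,\theta'(t)}{\sin^2\frac{\theta(s)-\theta(t)}2}\right].$$

Letting $s\to t\ne0$ and expanding by Taylor's theorem, we find

$$-6\pi R(t,t)=\frac{\theta'''}{\theta'}-\frac32\Big(\frac{\theta''}{\theta'}\Big)^2+\frac{(\theta')^2-1}2 .$$

Differentiate this identity $n-3$ times. The left side remains bounded. The right side becomes $\theta^{(n)}/\theta'$ plus a polynomial in the bounded functions $1/\theta',\theta',\dots,\theta^{(n-1)}$. This contradicts the unboundedness of $\theta^{(n)}$. □
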